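# Which Hessian Errors Slow Down Adaptive Cubic Regularisation? Sharp Expected Complexity below the Probability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic cubic regularisation method of Bellavia and Gurioli finds an $\epsilon$-approximate stationary point in $O(\epsilon^{-3/2})$ expected iterations if its accuracy requirements are met with probability above $2/3$. We ask what happens when they are usually missed, and which feature of the errors then governs the complexity. Assuming that they are met with some fixed positive probability, we determine the worst-case expected number of iterations, up to a constant factor, for an arbitrary distribution of the excess Hessian error. Up to a logarithm it equals $\delta_\epsilon\epsilon^{-2}$. Here $\delta_\epsilon$ is a geometric mean of the error quantiles of order between $1/(1+\sqrt\gamma)$ and $1/2$, each truncated below at $\sqrt\epsilon$, and $\gamma$ is the update factor of the regulariser. In particular, with exact gradients and bounded Hessian estimates that are accurate with probability $p<1/2$, the complexity exponent is exactly $\min\{2,\,3/2+\log_\gamma((1-p)/p)\}$. The lower bounds hold on convex functions, with independent symmetric errors and exactly minimised models.

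**Keywords.** Adaptive cubic regularisation; probabilistic models; inexact Hessians; sharp worst-case complexity; birth–death chains.

## 1. Introduction

Adaptive Regularisation with Cubics (ARC) addresses the problem
$$\min_{x\in\mathbb R^n} f(x),$$
with $f$ smooth and possibly nonconvex, by minimising a quadratic model augmented with a cubic term $\frac{\sigma}{3}\|s\|^3$. With exact derivatives it reaches $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations [4, 9]. Bellavia and Gurioli [2] proved the same bound in expectation for a variant with random gradients and a dynamic Hessian accuracy, provided both estimates are accurate with probability $p>2/3$.

Their analysis assumes nothing about the inaccurate iterations. Yet gradient and Hessian failures are of a different nature. A wrong gradient may cause a rejection for every $\sigma$, whereas a Hessian error of size $t$ becomes harmless once $\sigma$ is of order $t^2/\epsilon$. The price is that a step then gains only about $\epsilon^{3/2}\sigma^{-1/2}$. So when the Hessian accuracy is usually missed, one expects the method to slow down by an amount that depends on how large the misses are. This paper computes that amount.

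Section 2 recalls the algorithm and states the assumptions. Sections 3 and 4 prove matching upper and lower bounds. Section 5 expresses them through quantiles and applies them to subsampling, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\lambda_{\min}$ is the smallest eigenvalue, and $\mathbb 1_A$ is the indicator of the event $A$. We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Random variables and their realisations share the same symbol.

### 1.1 Related works

The dynamic Hessian accuracy originates in [3]. Other requirements, fixed in terms of $\epsilon$, are studied in [12]. For ARC with random models, Cartis and Scheinberg [5] obtained the expected bound $O(\epsilon^{-3/2})$ when $p>1/2$, and [2] follows their approach. Scheinberg and Xie [10] added noisy function values and high-probability bounds. They also require $p>1/2$, and they stop at the first stationary *trial* point, which may be rejected.

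The threshold $1/2$ goes back to [1]. For trust-region and line-search methods it can be lowered by tuning unequal update factors to $p$ [6, 11]. All these results apply above the relevant threshold. Below it, Huang and Zhang [7] prove that probabilistic direct search can fail to converge. We know of no rate for ARC below its threshold, and of no sharp bound in terms of the error distribution.

The closest technique is that of Jin, Scheinberg and Xie [8], who compare the step-size parameter with a reflected random walk of constant, favourable drift. We borrow the idea of such a comparison. Our chain has a drift that varies with $\sigma$ and changes sign. We handle it through the Poisson equation, a standard tool for Markov chains.

### 1.2 Contributions

- We determine the worst-case expected complexity of the method in [2] up to a constant factor, uniformly over the error distributions (Theorems 3.8 and 4.2). The upper bound concerns accepted iterates and needs no moment assumption.
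- We show that, up to a logarithm, only a band of error quantiles just below the median matters (Theorem 5.1).
- We give the complexity for every pair of gradient and Hessian success probabilities when the Hessian errors are bounded (Corollary 5.2). Every exponent in $[3/2,2]$ occurs, and the exponent depends on the update factor $\gamma$.

## 2. The stochastic cubic regularisation algorithm

**Assumption 2.1.** The function $f$ is twice continuously differentiable and $f(x_0)-\inf f\le\Delta$. Its gradient and Hessian are Lipschitz continuous with constants $L_g>0$ and $L_H>0$.

Given estimates $\bar g_k$ and $\bar H_k=\bar H_k^T$, the model is
$$m_k(s)=f(x_k)+\bar g_k^Ts+\tfrac12s^T\bar H_ks+\tfrac{\sigma_k}{3}\|s\|^3 .$$
The step must satisfy
$$m_k(s_k)<m_k(0),\qquad \|\nabla m_k(s_k)\|\le\beta\min\{\|s_k\|^2,\|\bar g_k\|\}. \tag{2.1}$$
We set $P_k=-\bar g_k^Ts_k-\frac12s_k^T\bar H_ks_k$ and $\rho_k=(f(x_k)-f(x_k+s_k))/P_k$.

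> **Algorithm 2.1** (from [2]).
>
> **Step 0.** Choose $x_0$, $0<\sigma_{\min}\le\sigma_0$, $\beta\in(0,1)$, $\alpha\in[0,2/3)$, $\eta\in(0,1-3\alpha/2)$, $\gamma>1$ and $c>0$. Set flag $=1$. Repeat the following for $k=0,1,\dots$
>
> **Step 1.** Draw $\bar g_k$.
>
> **Step 2.** Let $c_k=c$ if flag $=1$, and $c_k=\alpha(1-\beta)\|\bar g_k\|$ otherwise. Draw $\bar H_k$ with target accuracy $c_k$.
>
> **Step 3.** Find $s_k$ satisfying (2.1).
>
> **Step 4.** If $\|s_k\|<1$, flag $=1$ and $c>\alpha(1-\beta)\|\bar g_k\|$, keep $x_k$ and $\sigma_k$, set flag $=0$ and skip Step 5 (*restart*).
>
> **Step 5.** If $\rho_k\ge\eta$ (*success*), set $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}=\max\{\sigma_{\min},\sigma_k/\gamma\}$. Set flag $=1$ if $\|s_k\|\ge1$, and flag $=0$ otherwise. If $\rho_k<\eta$ (*rejection*), set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$.

A step satisfying (2.1) exists whenever $\bar g_k\ne0$. If none exists, we count the iteration as a rejection. For $\epsilon\in(0,1/2]$, the quantity of interest is
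$$N_\epsilon=\inf\{k\ge0:\|g_k\|\le\epsilon\}.$$

### 2.1 Main assumptions on the estimates

Fix $\kappa,\kappa_g>0$ with $c\ge\alpha(1-\beta)\kappa_g$. As in [2], the gradient requirement is
$$\|\bar g_k-g_k\|\le\kappa(1-\beta)^2\|\bar g_k\|^2/\sigma_k^2,\qquad\|\bar g_k\|\le\kappa_g. \tag{2.2}$$
The *excess error* measures by how much the Hessian target is missed:
$$e_k=\begin{cases}\max\{0,\|\bar H_k-H_k\|-c_k\}&\text{if (2.2) holds,}\\ +\infty&\text{otherwise.}\end{cases}$$
A model that is accurate in the sense of [2] has $e_k=0$. Let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by iterations $0,\dots,k-1$.

**Assumption 2.2.** For all $k$ and all $t\ge0$,
$$\Pr(e_k\le t\mid\mathcal F_{k-1})\ge F(t), \tag{2.3}$$
where $F:[0,\infty)\to[0,1]$ is nondecreasing and right-continuous. Moreover, $F(0)\ge p>0$ and $F(\kappa_E)\ge\bar p>1/2$ for some constants $p$, $\bar p$ and $\kappa_E\ge1$.

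The hypothesis of [2] gives (2.3) with $F\equiv p$. Section 4 shows that neither $p>0$ nor $\bar p>1/2$ can be dropped.

**Assumption 2.3.** For a fixed $\theta\ge1$, at least one of the following holds:

(a) every step satisfies $\lambda_{\min}(\bar H_k)\ge-\theta\sigma_k\|s_k\|$;

(b) $F$ is constant on $[0,1)$.

Global minimisers of $m_k$ satisfy (a). Under (b), nothing beyond (2.1) is asked of the step.

Let $\mathcal N_\epsilon(F)$ be the supremum of $\mathbb E[N_\epsilon]$ over all dimensions, functions, estimates and steps that obey these assumptions. Throughout, $C$, $\epsilon_0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the algorithmic parameters and on $\Delta,L_g,L_H,\kappa,\kappa_g,\theta,p,\bar p,\kappa_E$. They do not otherwise depend on $F$, which may therefore vary with $\epsilon$.

For $j\ge1$ define
$$t_j=\sqrt{\epsilon\gamma^j},\qquad q_j=F(t_j),\qquad o_j=\frac{1-q_j}{q_j},\qquad \mu_j=\prod_{i=1}^{j-1}o_i,$$
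and let $w_j=\gamma^{-j/2}$ for $j\ge0$. The *slowdown factor* is
$$\mathcal S_\epsilon(F)=\frac{\sum_{j\ge1}\mu_j}{\sum_{j\ge1}\mu_jw_j}. \tag{2.4}$$
Let $j_\epsilon=O(\log(1/\epsilon))$ be the least $j\ge1$ with $t_j\ge\kappa_E$. The odds $o_j$ are nonincreasing, and $o_j\le(1-\bar p)/\bar p<1$ for $j\ge j_\epsilon$. Hence both series converge.

## 3. Complexity analysis of the algorithm

Assumptions 2.1–2.3 hold throughout this section.

### 3.1 Preliminary results

The first lemma is contained in [2]. The second adapts estimates from [2] to a nonzero excess error.

**Lemma 3.1.** *Every step satisfies $P_k>\sigma_k\|s_k\|^3/3$, so a success reduces $f$ by at least $\eta\sigma_k\|s_k\|^3/3$. There are at most $n_R=1+3\Delta/(\eta\sigma_{\min})$ restarts.*

*Proof.* The bound on $P_k$ is the first condition in (2.1). Between two restarts the flag must return to $1$. This takes a success with $\|s_k\|\ge1$, which reduces $f$ by at least $\eta\sigma_{\min}/3$. ∎

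**Lemma 3.2.** *There is a constant $K$ with the following property. Suppose that $k<N_\epsilon$ is not a restart and that $e_k\le\sigma_k$. Then, dropping the index $k$ and writing $r=\|s\|$,*
$$\|\bar H-H\|\le(\alpha\sigma+K)r+2e, \tag{3.1}$$
$$\|g+Hs+\sigma rs\|\le(\alpha\sigma+K)r^2+2er, \tag{3.2}$$
$$\|\nabla f(x+s)\|\le(2\sigma+K)r^2+2er, \tag{3.3}$$
$$1-\rho\le\frac{3\alpha}{2}+\frac{3K}{\sigma}+\frac{3e}{\sigma r}. \tag{3.4}$$

*Proof.* Since (2.2) holds and $g\neq0$, we have $\bar g\ne0$, so a step exists. Also $c_k\le c$, whence $\|\bar H\|\le K_1+e$ with $K_1=L_g+c$.

Suppose $r<1$. Since $\nabla m(s)=\bar g+\bar Hs+\sigma rs$, condition (2.1) gives
$$(1-\beta)\|\bar g\|\le(K_1+e+\sigma)r.$$
The iteration is not a restart, so
$$c_k\le\alpha(1-\beta)\|\bar g\|\le(\alpha\sigma+K_1)r+e.$$
Moreover, (2.2) and $e\le\sigma$ give $\|\bar g-g\|\le\kappa(K_1/\sigma_{\min}+2)^2r^2$.

If instead $r\ge1$, then $c_k\le K_1r$ and $\|\bar g-g\|\le\kappa(\kappa_g/\sigma_{\min})^2r^2$.

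In both cases, for a constant $K_2$,
$$\|\bar H-H\|\le(\alpha\sigma+K_1)r+2e,\qquad\|\bar g-g\|\le K_2r^2 .$$
Put $K=\beta+K_1+K_2+L_H$, which gives (3.1). Combining the last two bounds with $\|\nabla m(s)\|\le\beta r^2$ gives (3.2), with $K-L_H$ in place of $K$. Adding $\|\nabla f(x+s)-g-Hs\|\le L_Hr^2/2$ gives (3.3). Finally, Taylor's theorem yields
$$f(x+s)-f(x)+P\le(\alpha\sigma/2+K)r^3+er^2 .$$
Dividing by $P>\sigma r^3/3$ proves (3.4). ∎

Set $\omega=1-\eta-3\alpha/2\in(0,1)$ and $\bar\sigma=\max\{1,6K/\omega\}$. If $\sigma\ge\bar\sigma$ in Lemma 3.2, then $K\le\sigma/6$, and (3.4) shows that
$$\alpha\sigma+K\le\tfrac56\sigma,\qquad\text{and a rejection implies } r<\frac{6e}{\omega\sigma}. \tag{3.5}$$
In particular, such an iteration is successful if $e=0$.

A small positive excess can still cause a rejection when the step is very short. We now show that this happens only where an accurate iteration would end the run. Let
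$$\chi=\frac1{60},\qquad \chi'=\frac{\chi}{\theta+2},\qquad\zeta=\min\Big\{\frac{\omega\chi'}{6},\frac{\chi}{L_g}\Big\}.$$

**Definition 3.3.** Iteration $k$ is *terminal* if $\sigma_k\ge\bar\sigma$, $\lambda_{\min}(H_k)\ge-\chi\sqrt{\sigma_k\epsilon}$, and some $v\in\mathbb R^n$ satisfies
$$\|v\|\le\chi\sqrt{\epsilon/\sigma_k},\qquad\|g_k+H_kv\|\le\chi\epsilon.$$

This property depends only on $(x_k,\sigma_k)$, so it is $\mathcal F_{k-1}$-measurable.

**Lemma 3.4.** *Let $k<N_\epsilon$.*

*(i) Suppose that iteration $k$ is a rejection with $\sigma_k\ge\bar\sigma$ and $e_k\le\zeta\sqrt{\sigma_k\epsilon}$. If Assumption 2.3(a) holds, or if $\zeta\sqrt{\sigma_k\epsilon}\ge1$, then the iteration is terminal.*

*(ii) If iteration $k$ is terminal, is not a restart, and has $e_k=0$, then $k=N_\epsilon-1$.*

*Proof.* Write $R=\sqrt{\epsilon/\sigma}$ and $\Lambda=\sqrt{\sigma\epsilon}$, so that $\sigma R=\Lambda$ and $\Lambda R=\epsilon$.

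(i) Since $\sigma\ge1$, we have $e\le\sigma$, and Lemma 3.2 applies. By (3.5), $r<\chi'R$. Also $2e\le\chi'\Lambda/3$. Then (3.2) gives
$$\|g+Hs\|\le\tfrac{11}{6}\sigma r^2+2er\le\tfrac{13}{6}\chi'^2\epsilon\le\chi\epsilon,$$
so we may take $v=s$. Under Assumption 2.3(a), inequality (3.1) gives
$$\lambda_{\min}(H)\ge-(\theta+\tfrac56)\sigma r-2e\ge-\chi\Lambda.$$
If instead $\zeta\Lambda\ge1$, then $\lambda_{\min}(H)\ge-L_g\ge-\chi/\zeta\ge-\chi\Lambda$.

(ii) The iteration is successful by (3.5). Suppose that $\|\nabla f(x+s)\|>\epsilon$. Then (3.3) gives $\epsilon<3\sigma r^2$, and so $R<2r$. It follows that $\|v\|\le2\chi r$ and $H+\sigma rI\succeq(1-2\chi)\sigma rI$. Consider the identity
$$(H+\sigma rI)(s-v)=(g+Hs+\sigma rs)-(g+Hv)-\sigma rv .$$
The left side has norm at least $(1-2\chi)^2\sigma r^2$. By (3.2) and (3.5), the right side has norm at most $(\frac56+3\chi+2\chi)\sigma r^2$. Hence $9\chi\ge1/6$, which is false. ∎

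### 3.2 A birth–death chain for the regulariser

Consider the chain on $\{0,1,\dots\}$ that moves down from $j$ with probability $q_j$ and up otherwise, where $q_0=0$. With $\mu_0=0$, its invariant measure is $\pi_j=\mu_j+\mu_{j+1}$, and $\pi_j=\mu_j/q_j$ for $j\ge1$. The stationary mean of $w$ is
$$\bar w=\frac{\sum_{j\ge0}\pi_jw_j}{\sum_{j\ge0}\pi_j}=\frac{1+\sqrt\gamma}{2\,\mathcal S_\epsilon(F)}\le1. \tag{3.6}$$
Let $B=\sum_{j\ge0}w_j$. The next lemma solves the Poisson equation of this chain, with bounds that are uniform in $F$.

**Lemma 3.5.** *There are numbers $d_0=0$ and $d_j\in[0,2B]$, $j\ge1$, such that*
$$(1-q_j)d_{j+1}-q_jd_j=w_j-\bar w\qquad(j\ge0). \tag{3.7}$$
*Moreover, $d_j\le2\bar w/(2\bar p-1)$ for $j\ge j_\epsilon$.*

*Proof.* For $j\ge1$ define
$$d_j=\sum_{i\ge j}\frac{\bar w-w_i}{q_i}\prod_{l=j}^{i-1}o_l .$$
Then $d_j=(\bar w-w_j)/q_j+o_jd_{j+1}$, which is (3.7) for $j\geq1$. By the definition of $\bar w$,
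$$\mu_jd_j=\sum_{i\ge j}\pi_i(\bar w-w_i)=\sum_{i<j}\pi_i(w_i-\bar w). \tag{3.8}$$
Taking $j=1$ gives $d_1=w_0-\bar w$, which is (3.7) for $j=0$.

If $w_j\le\bar w$, every term in the definition of $d_j$ is nonnegative. If $w_j>\bar w$, then $\mu_j>0$, since otherwise $\pi$ would be supported on $\{0,\dots,j-1\}$ and $\bar w\ge w_{j-1}$. In that case the last sum in (3.8) is positive. Thus $d_j\ge0$ in both cases.

Let $U_j=\sum_{i\ge j}\prod_{l=j}^{i-1}o_l$, which is nonincreasing in $j$. Since $1/q_i=1+o_i$, we have $d_j\le2\bar wU_j$. For $j\ge j_\epsilon$ we have $U_j\le\bar p/(2\bar p-1)$, which proves the last claim.

Finally, let $j^*$ be the first index with $q_{j^*}\ge1/2$. The sequence $\mu_j$ increases up to $j^*$, where it is maximal. For $j\le j^*$ and $i<j$ we have $\pi_i\le2\mu_j$, so (3.8) gives $d_j\le2B$. For $j>j^*$,
$$d_j\le2\bar wU_{j^*}\le\frac{2\bar w\sum_i\mu_i}{\mu_{j^*}}=\frac{\sum_i\pi_iw_i}{\mu_{j^*}}\le2B.\qquad∎$$

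We set $h(j)=d_0+\dots+d_j$, a nonnegative and nondecreasing function.

### 3.3 Bound on the expected weighted number of iterations

Define the *level* $\ell_k=\lfloor\log_\gamma(\sigma_k/\sigma_{\min})\rfloor$. A rejection raises it by one, a success replaces it by $\max\{\ell_k-1,0\}$, and a restart leaves it unchanged. Let $i_0$ be the least integer with
$$\sigma_{\min}\gamma^{i_0}\ge\max\{\bar\sigma,\sigma_0,\zeta^{-2}\},$$
and put $J_k=\max\{0,\ell_k-i_0\}$. Then $J_0=0$, and
$$J_k\ge1\quad\Longrightarrow\quad\sigma_k\ge\bar\sigma\ \text{ and }\ t_{J_k}\le\zeta\sqrt{\sigma_k\epsilon}. \tag{3.9}$$
Fix an integer $T$ and let $\tau=\min\{N_\epsilon,T\}$.

**Lemma 3.6.** $\ \mathbb E\big[\sum_{k<\tau}w_{J_k}\big]\le C\epsilon^{-3/2}$.

*Proof.* For $k<N_\epsilon$, let $X_k$ be the event that iteration $k$ is a restart or that $k=N_\epsilon-1$. At most $n_R+1$ of these events occur.

Outside $X_k$, a success with $e_k=0$ has $\|s_k\|^2>\epsilon/(2\sigma_k+K)$ by (3.3). We also have $\sigma_k<\sigma_{\min}\gamma^{i_0+1+J_k}$. By Lemma 3.1, such an iteration therefore satisfies
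$$z_k:=\frac{f(x_k)-f(x_{k+1})}{\nu\epsilon^{3/2}}\ge w_{J_k},\qquad \nu=\frac\eta3\Big(2+\frac K{\sigma_{\min}}\Big)^{-3/2}(\sigma_{\min}\gamma^{i_0+1})^{-1/2}.$$
At all iterations, $z_k\ge0$.

At low levels an accurate iteration can be rejected. To account for this, put
$$V(\ell)=w_1(p/2)^{1+\max\{0,\,i_0+1-\ell\}},\qquad V_k=V(\ell_k).$$
We claim that, on $\{k<N_\epsilon\}$,
$$\mathbb E\big[z_k+V_{k+1}-V_k+\mathbb 1_{X_k}\,\big|\,\mathcal F_{k-1}\big]\ge V(0)\,w_{J_k}. \tag{3.10}$$

Suppose first that $\ell_k\le i_0+1$, and consider an iteration outside $X_k$ with $e_k=0$. If it is a success, then $z_k\ge w_1\ge\frac2pV_k$. If it is a rejection, then $\ell_k\le i_0$ by (3.5) and (3.9), so $V_{k+1}=\frac2pV_k$. Since $\frac2pV_k\le1$, in every case
$$z_k+V_{k+1}+\mathbb 1_{X_k}\ge\tfrac2pV_k\mathbb 1_{\{e_k=0\}}.$$
The left side of (3.10) is thus at least $V_k\ge V(0)$.

If $\ell_k\ge i_0+2$, then $V_{k+1}=V_k$, and (3.5) gives $z_k+\mathbb 1_{X_k}\ge w_{J_k}\mathbb 1_{\{e_k=0\}}$. The left side of (3.10) is then at least $pw_{J_k}\ge V(0)w_{J_k}$.

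Summing (3.10) over $k<\tau$ and using $0\le V\le1$, we obtain
$$V(0)\,\mathbb E\Big[\sum_{k<\tau}w_{J_k}\Big]\le\frac{\Delta}{\nu\epsilon^{3/2}}+n_R+2.\qquad∎$$

### 3.4 Bound on the expected number of iterations

**Lemma 3.7.** $\ \bar w\,\mathbb E[\tau]\le\mathbb E\big[\sum_{k<\tau}w_{J_k}\big]+C$.

*Proof.* Let $k<N_\epsilon$ and $j=J_k$. Define an event $G_k$ as follows:

- if $j=0$, then $G_k=\emptyset$;
- if $j\ge1$, $t_j<1$ and Assumption 2.3(b) is in force, then $G_k=\{e_k=0\}$;
- otherwise, $G_k=\{e_k\le t_j\}$.

In each case $\Pr(G_k\mid\mathcal F_{k-1})\ge q_j$.

Let $W_k$ be the event that iteration $k$ is terminal or a restart. By (3.5), (3.9) and Lemma 3.4(i), on $G_k\setminus W_k$ the iteration is a success, so $J_{k+1}=j-1$. We always have $J_{k+1}\le j+1$. Therefore
$$h(J_{k+1})-h(J_k)\le d_{j+1}-(d_j+d_{j+1})\mathbb 1_{G_k}+4B\,\mathbb 1_{W_k}.$$
Take conditional expectations, apply (3.7) and sum over $k<\tau$. Since $h(J_0)=0\le h(J_\tau)$,
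$$0\le\mathbb E\Big[\sum_{k<\tau}(w_{J_k}-\bar w)\Big]+4B\,\mathbb E\Big[\sum_{k<\tau}\mathbb 1_{W_k}\Big].$$

It remains to bound the last expectation. By Lemma 3.4(ii), at most $n_R+1$ terminal iterations before $N_\epsilon$ have $e_k=0$. Being terminal is $\mathcal F_{k-1}$-measurable, and $\Pr(e_k=0\mid\mathcal F_{k-1})\ge p$. Hence the expected number of terminal iterations before $\tau$ is at most $(n_R+1)/p$. There are at most $n_R$ restarts. ∎

**Theorem 3.8.** *Under Assumptions 2.1–2.3,*
$$\mathbb E[N_\epsilon]\le C\,\mathcal S_\epsilon(F)\,\epsilon^{-3/2}.$$

*Proof.* Combine Lemmas 3.6 and 3.7 with (3.6), and let $T\to\infty$. ∎

## 4. Lower bounds

Let $a=2\epsilon$ and $b=\Delta/(2a)$. On $\mathbb R^3$ take $x_0=0$ and $f(x)=\phi(x^{(1)})$, where superscripts denote coordinates and
$$\phi'(u)=\begin{cases}-a,&u\le b,\\ -\frac a2\,(1+\cos(u-b)),&b\le u\le b+\pi,\\ 0,&u\ge b+\pi.\end{cases}$$
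This function is convex, and $f(x_0)-\inf f=\Delta/2+a\pi/2$. Its gradient and Hessian are $\epsilon$-Lipschitz. So Assumption 2.1 holds for $\epsilon\le\epsilon_0$.

Let $\xi_k\in[0,\infty]$ be i.i.d. with $\Pr(\xi_k\le t)=F(t)$ for finite $t$, and let $\varsigma_k$ be independent uniform signs. The estimates are
$$(\bar g_k,\bar H_k)=\begin{cases}\big(g_k,\ H_k+\varsigma_k\xi_k\,\mathrm{diag}(0,1,-1)\big),&\xi_k<\infty,\\[2pt] \big(g_k+\varsigma_ka\eta^{-1/2}(0,1,0)^T,\ H_k\big),&\xi_k=\infty.\end{cases} \tag{4.1}$$
For $a\le\kappa_g$ we have $e_k\le\xi_k$, so (2.3) holds.

The steps are global minimisers of the model. By [4, Theorem 3.1], these are the vectors $s$ for which
$$(\bar H+\lambda I)s=-\bar g,\qquad\lambda=\sigma\|s\|,\qquad\bar H+\lambda I\succeq0 .$$

We first run the algorithm on the linear function $-ax^{(1)}$, and call this the *linear run*.

**Lemma 4.1.** *Let $\epsilon\le\epsilon_0$ and $A=(2/\eta-1)^{1/4}$. In the linear run, $0<s_k^{(1)}\le\sqrt{a/\sigma_k}\le1$, and a success requires $\xi_k\le A\sqrt{\sigma_ka}$. There is at most one restart. If $x_T^{(1)}\le b-1$ in the linear run, then $N_\epsilon>T$ in the run on $f$.*

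*Proof.* In both cases of (4.1), $s^{(1)}=a/\lambda$ and $\lambda\ge\sigma s^{(1)}$. This gives the first claim.

If $\xi=\infty$, then $s$ is a positive multiple of $-\bar g$, and
$$\rho=\frac{a^2}{\|\bar g\|^2}=\frac{\eta}{1+\eta}<\eta.$$
If $\xi<\infty$, the characterisation above gives $\lambda=\max\{\xi,\sqrt{\sigma a}\}$. Then
$$P=\tfrac12\big(-\bar g^Ts+\lambda\|s\|^2\big)=\tfrac12\Big(\frac{a^2}\lambda+\frac{\lambda^3}{\sigma^2}\Big),\qquad \rho=\frac{a^2/\lambda}{P}=\frac{2}{1+\lambda^4/(\sigma a)^2}.$$
So $\rho\ge\eta$ exactly when $\lambda\le A\sqrt{\sigma a}$. A successful step therefore has norm $\lambda/\sigma\le A\sqrt{a/\sigma_{\min}}<1$. The flag never returns to $1$, so there is at most one restart.

Finally, suppose $x_T^{(1)}\le b-1$. Since $x_k^{(1)}$ is nondecreasing, all iterates and trial points up to $x_T$ lie in $\{x^{(1)}\le b\}$. There the two runs coincide and $\|\nabla f\|=2\epsilon$. ∎

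**Theorem 4.2.** *Let $F$ be as in Assumption 2.2 and let $\epsilon\le\epsilon_0$. For the problem above and every integer $T\ge0$,*
$$\Pr(N_\epsilon\le T)\le C\epsilon^{3/2}\Big(\frac{T}{\mathcal S_\epsilon(F)}+\log\frac1\epsilon\Big).$$
*In particular, $N_\epsilon\ge C^{-1}\mathcal S_\epsilon(F)\epsilon^{-3/2}$ with probability at least $1/2$.*

*Proof.* Consider the linear run. Fix an integer $i_1\ge1$ with $\gamma^{i_1}\ge2A^2\gamma\sigma_{\min}$, and now put $J_k=\ell_k+i_1$. Then $A\sqrt{\sigma_ka}\le t_{J_k}$.

Write $j=J_k$. If $\xi_k>t_j$, Lemma 4.1 shows that iteration $k$ is a rejection or a restart. In any case the level falls by at most one. Hence
$$h(J_{k+1})-h(J_k)\ge d_{j+1}-(d_j+d_{j+1})\mathbb 1_{\{\xi_k\le t_j\}}-2B\,\mathbb 1_{\{k\text{ is a restart}\}}.$$
The event $\{\xi_k\le t_j\}$ has conditional probability exactly $q_j$. Using (3.7) and summing,
$$\mathbb E\Big[\sum_{k<T}w_{J_k}\Big]\le T\bar w+\mathbb E[h(J_T)]+2B.$$
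Since $J_T\le J_0+T$, Lemma 3.5 gives
$$h(J_T)\le2Bj_\epsilon+\frac{2\bar w(J_0+T)}{2\bar p-1}.$$
By Lemma 4.1, $x_T^{(1)}\le C\sqrt\epsilon\sum_{k<T}w_{J_k}$. Therefore
$$\mathbb E\big[x_T^{(1)}\big]\le C\sqrt\epsilon\,\big(T\bar w+\log(1/\epsilon)\big).$$
The event $N_\epsilon\le T$ requires $x_T^{(1)}>b-1\ge\Delta/(8\epsilon)$. Markov's inequality and (3.6) prove the first claim. The second follows by taking $T$ to be a small multiple of $\mathcal S_\epsilon(F)\epsilon^{-3/2}$, rounded down. ∎

We close this section by showing that the conditions $\bar p>1/2$ and $p>0$ are both needed. The first result is in the spirit of [7] and includes the boundary case.

**Proposition 4.3.** *In (4.1), let $\xi_k$ equal $0$ or $\infty$, each with probability $1/2$. Then (2.3) holds for every $F\le1/2$, and $\mathbb E[N_\epsilon]=\infty$ for $\epsilon\le\epsilon_0$.*

*Proof.* Let $Y_0=1$, and let $Y_{k+1}=Y_k-1$ if $\xi_k=0$ and $Y_{k+1}=Y_k+1$ otherwise. By Lemma 4.1, $\ell_k\ge Y_k-2$ in the linear run. Put
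$$\Pi_k=\sum_{i<k}\gamma^{-Y_i/2},\qquad M=\gamma^{-1}(b-1)\sqrt{\sigma_{\min}/a}.$$
If $\Pi_k<M$, then $x_k^{(1)}\le b-1$. So $N_\epsilon\ge\tau$, where $\tau$ is now the first time that $\Pi_k\ge M$ or $Y_k=0$.

Suppose $\mathbb E[\tau]<\infty$. Optional stopping gives $\mathbb E[Y_\tau]=1$, and $\mathbb E[Y_\tau\mid\mathcal F_{i-1}]=Y_i$ on $\{i<\tau\}$. A simple symmetric walk started at $1$ visits each $j\ge1$ twice on average before hitting $0$. Therefore
$$M=M\,\mathbb E[Y_\tau]\le\mathbb E[\Pi_\tau Y_\tau]=\mathbb E\Big[\sum_{i<\tau}Y_i\gamma^{-Y_i/2}\Big]\le2\sum_{j\ge1}j\gamma^{-j/2}.$$
This fails for small $\epsilon$, because $M\to\infty$. ∎

**Example 4.4.** Take $\sigma_0=\sigma_{\min}=\sigma$ and $L_g\ge1$. Let
$$\delta=\epsilon^{1/3},\qquad a'=a\delta+\sigma a^2/\delta^2=\Theta(\epsilon^{4/3}).$$
On $\mathbb R^2$ let $f(x)=\phi(x^{(1)})+\frac12(x^{(2)})^2$, where $\phi$ and $b$ are built as above with $a'$ in place of $a$. Start from $x_0=(0,a)$, and use exact gradients together with
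$$\bar H_k=H_k+\begin{pmatrix}\delta^2&-\delta\\-\delta&0\end{pmatrix}.$$
While $\phi$ is linear, $\bar H_k\succeq0$, the model is minimised by $s_k=(a/\delta,0)$, and $\rho_k\ge1$. Thus $\sigma_k=\sigma$ and $\|g_k\|\ge2\epsilon$ for $\Theta(b\delta/a)=\Theta(\epsilon^{-2})$ iterations, although $e_k\le2\delta$ throughout.

By contrast, suppose that $e_k\le2\delta$ always and that $e_k=0$ with a fixed probability $p>0$, however small. Then $\mu_j=0$ beyond the first index with $t_j\ge2\delta$, so $\mathcal S_\epsilon(F)=O(\delta/\sqrt\epsilon)$. Theorem 3.8 then gives $O(\epsilon^{-5/3})$ for exactly minimised models.

## 5. Error quantiles and subsampling for finite-sum minimisation

Let $Q(y)=\inf\{t\ge0:F(t)\ge y\}$ be the quantile function of $F$. Define the *effective Hessian error*
$$\delta_\epsilon=\exp\int_0^1\log\max\Big\{\sqrt\epsilon,\ Q\Big(\frac1{1+\gamma^{u/2}}\Big)\Big\}\,du .$$

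**Theorem 5.1.** *For $F$ as in Assumption 2.2 and $\epsilon\le\epsilon_0$,*
$$\mathcal N_\epsilon(F)=\Theta\big(\mathcal S_\epsilon(F)\,\epsilon^{-3/2}\big),\qquad\text{and}\qquad \frac{\delta_\epsilon\,\epsilon^{-2}}{C\log(1/\epsilon)}\le\mathcal N_\epsilon(F)\le C\,\delta_\epsilon\,\epsilon^{-2}\log(1/\epsilon).$$

*Proof.* The first claim combines Theorems 3.8 and 4.2.

The terms of both series in (2.4) decay geometrically from $j_\epsilon$ on. So each series lies between its largest term and $j_\epsilon+\bar p/(2\bar p-1)$ times that term. Since $o_j$ is nonincreasing,
$$\max_j\mu_j=\prod_{j\ge1}\max\{1,o_j\},\qquad\max_j\mu_jw_j=\gamma^{-1/2}\prod_{j\ge1}\max\{1,o_j/\sqrt\gamma\}.$$
The ratio of these two maxima is
$$\sqrt\gamma\,\prod_{j\ge1}\min\{\sqrt\gamma,\max\{1,o_j\}\}=\sqrt\gamma\,\exp\int_0^1\log\gamma^{n(u)/2}\,du,$$
where $n(u)$ is the number of indices $j\ge1$ with $o_j>\gamma^{u/2}$.

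Let $y=1/(1+\gamma^{u/2})$. The condition $o_j>\gamma^{u/2}$ means $F(t_j)<y$, which is equivalent to $t_j<Q(y)$. Hence
$$\gamma^{n(u)/2}\le\max\{1,Q(y)/\sqrt\epsilon\}\le\gamma^{(n(u)+1)/2}.$$
The ratio of the maxima therefore lies between $\delta_\epsilon/\sqrt\epsilon$ and $\sqrt\gamma\,\delta_\epsilon/\sqrt\epsilon$. This proves the second claim. ∎

Within the class of Assumption 2.2, changing the errors above the median, or below the quantile of order $1/(1+\sqrt\gamma)$, thus changes the complexity by at most logarithmic factors.

Now let $f=\frac1N\sum_{i=1}^N\varphi_i$. The subsampling scheme of [2] prescribes separate success probabilities $p_1$ and $p_2$ for the two derivatives, and bounded component Hessians give bounded Hessian errors. This leads to the following class of estimates.

**Corollary 5.2.** *Let $p_1,p_2\in(0,1]$, $p=p_1p_2$ and $\kappa_E\ge1$. Consider all estimates such that:*

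- *(2.2) holds with probability at least $p_1$, given $\mathcal F_{k-1}$;*
- *$\|\bar H_k-H_k\|\le c_k$ with probability at least $p_2$, given $\mathcal F_{k-1}$ and $\bar g_k$;*
- *$\|\bar H_k-H_k\|\le\kappa_E$ always.*

*Let the steps satisfy only (2.1), and let $\epsilon\le\epsilon_0$. If $p_1\le1/2$, the worst-case value of $\mathbb E[N_\epsilon]$ under Assumption 2.1 is infinite. If $p_1>1/2$, it has the following exact order.*

| Range of $p=p_1p_2$ | Worst-case $\mathbb E[N_\epsilon]$ |
|---|---|
| $p>1/2$ | $\Theta(\epsilon^{-3/2})$ |
| $p=1/2$ | $\Theta(\epsilon^{-3/2}\log(1/\epsilon))$ |
| $1/(1+\sqrt\gamma)<p<1/2$ | $\Theta\big(\epsilon^{-3/2-\log_\gamma((1-p)/p)}\big)$ |
| $p=1/(1+\sqrt\gamma)$ | $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ |
| $p<1/(1+\sqrt\gamma)$ | $\Theta(\epsilon^{-2})$ |

*Proof.* The case $p_1\le1/2$ is Proposition 4.3.

Otherwise, Assumptions 2.2 and 2.3(b) hold with $F=p$ on $[0,\kappa_E)$ and $F=p_1$ on $[\kappa_E,\infty)$. The estimates (4.1) for this $F$ belong to the stated class. So Theorems 3.8 and 4.2 both apply.

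With $o=(1-p)/p$, we have $\mu_j=o^{j-1}$ for $j\le j_\epsilon$, followed by geometric decay. Hence
$$\mathcal S_\epsilon(F)=\Theta\left(\frac{\sum_{j=0}^{j_\epsilon-1}o^j}{\sum_{j=0}^{j_\epsilon-1}(o/\sqrt\gamma)^j}\right),\qquad\gamma^{j_\epsilon}=\Theta(1/\epsilon).$$
The five rows correspond to $o<1$, $o=1$, $1<o<\sqrt\gamma$, $o=\sqrt\gamma$ and $o>\sqrt\gamma$. ∎

The last two boundary cases in which a logarithm appears, $p=1/2$ and $p=1/(1+\sqrt\gamma)$, show that both logarithms in Theorem 5.1 are necessary. The first row covers the values $p_1=p_2=0.8$ used in the experiments of [2], whose product $0.64$ lies below the threshold $2/3$ proved there. For $p_1=p_2=2/3$, the exponent is about $1.82$ if $\gamma=2$ and about $1.60$ if $\gamma=10$.

**Example 5.3** (a larger sample can worsen the exponent). Take $f$ from the beginning of Section 4, and let
$$\varphi_i(x)=f(x)+\tfrac12\varsigma_i\big((x^{(2)})^2-(x^{(3)})^2\big),\qquad\varsigma_i\in\{-1,0,1\}.$$
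Suppose that the values $1$ and $-1$ occur equally often, and together make up a fixed positive fraction of the indices, smaller than $1/2$. Use exact gradients, exact model minimisers, and Hessians averaged over a fixed number $D$ of indices drawn with replacement.

This is (4.1), with $\xi_k$ the modulus of the sample mean of the $\varsigma_i$. Its distribution function equals $p(D)=\Pr(\xi_k=0)>0$ on $[0,1/D)$ and equals $1$ on $[1,\infty)$. The number of $t_j$ in $[1/D,1)$ is bounded independently of $\epsilon$. So the table applies to this problem with $p=p(D)$, with constants depending on $D$.

Now $p(1)>1/2$, while $p(D)\to0$ as $D\to\infty$. As $\epsilon\to0$, a single sample therefore gives $\Theta(\epsilon^{-3/2})$ expected iterations, and every sufficiently large fixed sample size gives $\Theta(\epsilon^{-2})$.

## 6. Conclusion and perspectives

We have determined the expected complexity of stochastic ARC with dynamic Hessian accuracy for an arbitrary distribution of the excess error. Gradient reliability has a sharp threshold at $1/2$, at or below which the worst-case expectation is infinite. Bounded Hessian failures instead move the exponent continuously from $3/2$ to $2$, at a rate set by the update factor. In general, the complexity is governed by a band of error quantiles just below the median.

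The lower bounds concern Algorithm 2.1 and are not oracle lower bounds. As is usual in worst-case analysis, the hard function depends on $\epsilon$. We have not optimised the dependence of the constants on $p$. We expect unequal update factors to shift the band of relevant quantiles, but have not proved this. Noisy function values and second-order stationarity also remain open.
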